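# HITTING THE MULTI-DIMENSIONAL EFFECTIVE DOSE: OPTIMAL RATES AND CONFIDENCE INTERVALS AT A FREELY CHOSEN POINT

Claude

*Autonomous unpublished manuscript*

*Abstract:* In semiparametric logistic regression, the multi-dimensional effective dose is the surface of covariate values that yield a given response probability. We ask how accurately one can name a single point of this surface when any point will do. Suppose that the design is bounded and nondegenerate, a dose coefficient is bounded away from zero, and the nonparametric component lies in a Hölder–Zygmund ball of smoothness $s$ in $d$ variables. The minimax error is then of smaller order than the pointwise rate $n^{-s/(2s+d)}$. It is $n^{-s/(2s+d)}(\log n)^{-d/(4s+2d)}$ for $s>d/2$, $(n\log n)^{-s/(2s+d)}$ for $s<d/2$, and $(n\log n)^{-1/4}(\log\log n)^{3/4}$ for $s=d/2$. One randomized procedure attains these rates for all $s$ in a given compact range. For known $s$, we also find the rate when the nonparametric covariate must be chosen from an arbitrary subset, and the order of the shortest confidence interval for the dose at the selected point.

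*Key words and phrases:* Adaptation, exponential tilting, local likelihood, minimax rate, multi-dimensional effective dose, selected parameter.

## 1. Introduction

When a binary response depends on several factors, many combinations of them produce the same response probability. Semiparametric models allow these combinations to be studied without a parametric form for every factor. Let $(\mathbf X_i,Z_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed, with $\mathbf X_i\in\mathbb R^k$, $Z_i\in\mathcal Z=[0,1]^d$ and $Y_i\in\{0,1\}$. Assume that

$$
p_i=P(Y_i=1\mid \mathbf X_i,Z_i)=\Lambda\{\eta(\mathbf X_i,Z_i)\},\qquad \eta(\mathbf x,z)=\mathbf x^T\boldsymbol\beta+\gamma(z), \tag{1.1}
$$

where $\Lambda(t)=1/(1+e^{-t})$ and both $\boldsymbol\beta$ and $\gamma$ are unknown. For fixed $p\in(0,1)$ and $\lambda=\log\{p/(1-p)\}$, the multi-dimensional effective dose is

$$
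\Theta_p=\{(\mathbf x,z):\eta(\mathbf x,z)=\lambda\}.
$$

Li, Nordheim, Zhang and Lehner (2008) studied this set in a parametric model. Li, Zhang, Doksum and Nordheim (2010) treated (1.1) with $d=1$, giving pointwise intervals for the dose at a prescribed $z$ and simultaneous regions for the whole surface. For a regression function of smoothness $s$, the optimal rates for these two kinds of task are $n^{-s/(2s+d)}$ and $(\log n/n)^{s/(2s+d)}$ (Stone (1980, 1982)).

A purpose of the regions of Li et al. (2010) is to help an investigator set the factors so that the response has probability $p$. In their example the factors are the pressure and duration of a simulated dive, and both can be set. This suggests a third task, which is to *name one point of $\Theta_p$, any point being acceptable*. With a single factor this is the usual estimation problem. With several factors, the data may decide where on the surface to aim. We have not found a study of what this freedom is worth.

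One might expect it to be worth only a constant, since the sample is about equally informative everywhere and $\gamma$ may be rough everywhere. We show that it changes the rate. For $d=1$ and $s=2$, the best possible error is of exact order $n^{-2/5}(\log n)^{-1/10}$. In general there are three regimes, with a transition at $s=d/2$. The gain requires the responses to be used in choosing $z$. Unknown smoothness costs nothing in rate, and confidence intervals can adapt over a range of $s$. At a prescribed point, these two forms of adaptation meet the obstructions of Lepski (1990) and Low (1997).

The closest earlier work that we know is on selective prediction. Drucker (2013) and Qiao and Valiant (2019) showed that a forecaster who chooses the time window can predict the average of a bounded sequence of length $n$ with squared error of exact order $1/\log n$. There the observations are noiseless and the gain relies on choosing the length of the window, whereas our target is a value at one point. In regression with a reject option (Denis, Hebiri and Zaoui (2020)), one abstains where the conditional variance is large. The variances in our model are all of the same order. Benjamini, Hechtlinger and Stark (2019) constructed intervals for parameters chosen by a given rule, while we optimize over the rule. When the point is dictated by the function, as for the minimum value of a strongly convex regression function, the pointwise rate remains optimal (Akhavan, Gogolashvili and Tsybakov (2022)). Logarithmic gains also occur, through a different mechanism, in the estimation of norms (Lepski, Nemirovski and Spokoiny (1999)).

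Our proofs draw on several known ideas. Random exponential tilts of a distribution have small covariance on average (see Eldan (2020)). The mean of a selected parameter can be learned from parallel problems, as in Tweedie's formula (Efron (2011)). Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit (1995)), applied here to the posterior distribution. Adaptive confidence sets based on estimated risk appear in Robins and van der Vaart (2006).

Section 2 gives the assumptions and the facts we need about local likelihood. Section 3 states the lower bound, and Section 4 gives two methods that attain it. Section 5 derives confidence intervals for the effective dose, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Local Likelihood Estimation

Let $\Sigma(s,L)$ consist of the continuous $\gamma$ with $|\gamma|\le L$ such that, on every cube of side $h$ in $\mathcal Z$, some polynomial of degree at most $\lfloor s\rfloor$ approximates $\gamma$ uniformly to within $Lh^s$. Here $\lfloor s\rfloor$ is the integer part of $s>0$. This is a Hölder–Zygmund ball. By Taylor's theorem it contains an ordinary Hölder ball of order $s$.

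Let $\mathcal P(s)$ be the set of laws (1.1) satisfying the following conditions. The constants $L$ and $M$ are known, and $M$ is large enough that such laws exist.

(C1) $\|\mathbf X\|\le M$, the density of $Z$ lies in $[1/M,M]$, and the eigenvalues of $\mathrm{Cov}(\mathbf X\mid Z)$ are at least $1/M$.

(C2) $\|\boldsymbol\beta\|\le M$ and $|\beta_1|\ge 1/M$.

(C3) $\gamma\in\Sigma(s,L)$.

The positive constants $c$ and $C$ may change from line to line. They depend only on fixed quantities such as $s,L,M,k,d,p$ and a level $\alpha\in(0,1)$. All statements are for large $n$, and order symbols are uniform over $\mathcal P(s)$.

For $h$ a negative power of 2, partition $\mathcal Z$ into dyadic cubes of side $h$, and put $\sigma(h)=(nh^d)^{-1/2}$. All sides used below lie in $[n^{\epsilon_0-1/d},n^{-\epsilon_0}]$ for some fixed $\epsilon_0>0$, and we consider only these sides. Split the sample into four nearly equal parts $\mathcal I_1,\ldots,\mathcal I_4$.

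Fix a polynomial degree of at least $\lfloor s\rfloor$. For a dyadic cube $Q$ with side $h$ and lower corner $z_Q$, let $\psi_Q(\mathbf x,z)$ list the coordinates of $\mathbf x$ and the monomials in $(z-z_Q)/h$ up to that degree. The *local fit* on $Q$ from $\mathcal I_l$ is the maximum likelihood logistic regression on $\psi_Q$, using the $i\in\mathcal I_l$ with $Z_i\in Q$. We write it as $\tilde\eta(\mathbf x,z)=\mathbf x^T\tilde{\boldsymbol\beta}+\tilde\gamma(z)$. Put

$$
G_{Q,l}=\sum_{i\in\mathcal I_l,\ Z_i\in Q}\psi_Q(\mathbf X_i,Z_i)\psi_Q(\mathbf X_i,Z_i)^T .
$$

Call the design *regular* if every dyadic cube of side $h$ contains at most $Cnh^d$ of the $Z_i$, and all eigenvalues of its four matrices $G_{Q,l}$ are at least $cnh^d$.

The next lemma is a version of standard expansions (Fan, Heckman and Wand (1995), Carroll, Fan, Gijbels and Wand (1997)).

**Lemma 2.1.** *Under* (C1)–(C3), *the design is regular with probability $1-o(1)$. Condition on a regular design, and consider a local fit on a cube $Q$ of side $h$, with $\sigma=\sigma(h)$. There is a vector $\xi_Q$, depending only on the responses used in the fit, with $E\xi_Q=0$ and $E\|\xi_Q\|^2\le C\sigma^2$, such that the following holds. For $1\le y\le\log n$, with probability at least $1-Ce^{-cy^2}$, the fit exists, $\|\xi_Q\|\le Cy\sigma$, and*

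$$
\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|+\sup_Q|\tilde\gamma-\gamma|\le C(h^s+y\sigma), \tag{2.1}
$$

$$
|(\tilde\eta-\eta-\psi_Q^T\xi_Q)(\mathbf x,z)|\le C(1+\|\mathbf x\|)(h^s+y^2\sigma^2),\qquad \mathbf x\in\mathbb R^k,\ z\in Q. \tag{2.2}
$$

## 3. Best Possible Accuracy at a Selected Point

Let $\mathcal Z_0\subset\mathcal Z$ be a nonempty set of admissible values, possibly depending on $n$. A *prescription* is a possibly randomized statistic $(\hat{\mathbf x},\hat z)\in\mathbb R^k\times\mathcal Z_0$. Its error is

$$
\mathcal E=\eta(\hat{\mathbf x},\hat z)-\lambda .
$$

The response probability at the prescribed point differs from $p$ by an amount of order $\min(|\mathcal E|,1)$.

Write $[t]_2$ for the largest power of 2 not exceeding $t$. Let $N_0$ be the number of dyadic cubes of side $[n^{-1/(2s+d)}]_2$ that meet $\mathcal Z_0$. We measure the freedom of choice by

$$
\ell=1+\log N_0 .
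$$

Thus $\ell=1$ for a single point, and $\ell\asymp\log n$ for $\mathcal Z_0=\mathcal Z$. No constant below depends on $\mathcal Z_0$.

The relevant bandwidths are $h_j=2^{-j}h_0$, $j=0,\ldots,J$, where

$$
h_0=[(\ell/n)^{1/(2s+d)}]_2,\qquad h_J=[(n\ell)^{-1/(2s+d)}]_2 .
$$

Let $b_j=h_j^s$ and $\sigma_j=\sigma(h_j)$, the orders of the bias and the standard error at level $j$. Define

$$
r_n=\ell^{-1/4}\Big\{\sum_{j=0}^J(b_j\sigma_j)^{2/3}\Big\}^{3/4},\qquad 
\omega_j^2=\frac{(b_j\sigma_j)^{2/3}}{\sum_{j'}(b_{j'}\sigma_{j'})^{2/3}},\quad \omega_j>0 . \tag{3.1}
$$

Since $b_j\sigma_j=n^{-1/2}h_j^{s-d/2}$ and $J+1\asymp1+\log\ell$,

$$
r_n\asymp n^{-s/(2s+d)}\times
\begin{cases}
\ell^{-d/(4s+2d)}, & s>d/2,\\
\ell^{-1/4}(1+\log\ell)^{3/4}, & s=d/2,\\
\ell^{-s/(2s+d)}, & s<d/2.
\end{cases} \tag{3.2}
$$

**Theorem 3.1.** *Fix a design law satisfying* (C1), *a vector $\boldsymbol\beta$ satisfying* (C2), *a function $\gamma_0\in\Sigma(s,L/2)$, and $0<\delta\le1$. There is a prior $\Pi$ on $\{\gamma\in\Sigma(s,L):\sup|\gamma-\gamma_0|\le Cb_0\}$ such that every prescription satisfies*

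$$
\int P_\gamma(|\mathcal E|\le\delta r_n)\,d\Pi(\gamma)\le C\delta^{2/3}+o(1).
$$

*For prescriptions whose $\hat z$ depends only on the covariates and on auxiliary randomization, the same statement holds with $n^{-s/(2s+d)}$ in place of $r_n$.*

The bound is local, and it applies even when $\boldsymbol\beta$ and the design law are known. The proof also shows that it holds for ordinary Hölder balls, unless $s=d/2$ is an integer.

## 4. Selecting the Point

The following simpler problem motivates the construction. Suppose that $V_a\sim N(\theta_a,1)$ are independent, with $|\theta_a|\le1$ for $a=1,\ldots,N$. Select $a$ with probability proportional to $\exp(uV_a-u^2/2)$, a weight whose mean is $e^{u\theta_a}$. If $|u|$ is at most a small multiple of $\sqrt{\log N}$, many indices share the weight. The selected $\theta_a$ then follows, approximately, an exponential tilt of the empirical distribution of the means, and the mean of that tilt can be estimated accurately.

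The variance of the tilt is the derivative of its mean with respect to $u$. Because the mean stays in $[-1,1]$, the variance averages at most $1/U$ over $|u|\le U$. A random tilt therefore makes the selected parameter predictable, whatever the means are. We apply this idea to the error of a pilot fit, at all the bandwidths $h_j$ at once.

### 4.1. Method 1: Known smoothness

Fix a value $\mathbf x_{-1}^*$ of $(x_2,\ldots,x_k)$ with norm at most $M$. Let $Q^1,\ldots,Q^N$ be the dyadic cubes of side $h_0$ that meet $\mathcal Z_0$, and fix $z_a\in Q^a\cap\mathcal Z_0$. Write $Q_j(z)$ for the dyadic cube of side $h_j$ containing $z$, and write $i\sim a$ when $i\in\mathcal I_2$ and $Z_i\in Q^a$. The algorithm uses a large constant $D$ and a small constant $\kappa\in(0,1]$.

1. Compute the local fit $\tilde\eta_a$ on $Q^a$ from $\mathcal I_1$, with first slope $\tilde\beta_{a1}$. Solve $\tilde\eta_a(\tilde{\mathbf x}_a,z_a)=\lambda$ for $\tilde{\mathbf x}_a=(\tilde x_{a1},\mathbf x_{-1}^*)$.

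2. For $i\sim a$, put $\tilde p_i=\Lambda\{\tilde\eta_a(\mathbf X_i,Z_i)\}$ and $R_i=(Y_i-\tilde p_i)/\{\tilde p_i(1-\tilde p_i)\}$. Put $w_{i,-1}=0$ and, with $Q=Q_j(z_a)$,
$$
w_{ij}=\psi_Q(\tilde{\mathbf x}_a,z_a)^TG_{Q,2}^{-1}\psi_Q(\mathbf X_i,Z_i)\,1(Z_i\in Q),\qquad j=0,\ldots,J .
$$

3. Let $U_j=\omega_j\sqrt\ell/\sigma_j$. Draw independent $u_j$, uniform on $[-\kappa U_j,\kappa U_j]$, and put $v_i=\sum_j u_j(w_{ij}-w_{i,j-1})$.

4. Compute
$$
W_a=\prod_{i\sim a}(1+v_iR_i),\qquad T_a=\sum_{i\sim a}\frac{w_{iJ}R_i}{1+v_iR_i},\qquad \hat\pi_a=\frac{W_a}{\sum_{a'}W_{a'}} .
$$

5. Let $\hat m$ be $\bar T=\sum_a\hat\pi_aT_a$ truncated to $[-Db_0,Db_0]$. Put $\hat{\mathbf x}_a=(\tilde x_{a1}-\hat m/\tilde\beta_{a1},\mathbf x_{-1}^*)$.

6. Report $(\hat{\mathbf x}_a,z_a)$ with probability $\hat\pi_a$.

If a step is undefined, or if some $1+v_iR_i\le0$, the run fails and any admissible point is reported.

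**Theorem 4.1.** *For each $\alpha\in(0,1)$ there are constants $D$, $\kappa$ and $K$ such that, for all large $n$ and every $\mathcal Z_0$, Method 1 satisfies*

$$
\inf_{P\in\mathcal P(s)}P(|\mathcal E|\le Kr_n)\ge1-\alpha .
$$

Theorems 3.1 and 4.1 show that (3.2) is the minimax rate for every admissible set.

### 4.2. Method 2: Unknown smoothness

Now take $\mathcal Z_0=\mathcal Z$, and suppose that $s$ is known only to lie in $[s_1,s_2]\subset(0,\infty)$. Write $r_n(s)$ for the rate. Steps 1–5 produce a distribution $F$ on points $(\mathbf x,z)$, with root mean squared error

$$
\rho(F)=\Big\{\int(\eta-\lambda)^2dF\Big\}^{1/2}.
$$

When $F$ is spread out, $\rho(F)$ can be estimated faster than the pointwise rate by a power of $n$. This allows us to compare different tunings.

Use polynomials of degree $\lfloor s_2\rfloor$ and a small constant $\nu>0$. Put $g_+=[n^{-1/(3s_2+d)}]_2$, $g_-=[n^{-1/(s_1+d)}]_2$ and $q=g_+^{d/4}$.

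1. Run Steps 1–5 of Method 1 for each smoothness value $s_1+i/\log n\le s_2$, $i=0,1,\ldots$. Retain each resulting $F$ that is supported on $\|\mathbf x\|\le D$ and gives mass at most $q$ to every dyadic cube of side $g_+$. If none is retained, use the uniform distribution on the points $(0,\mathbf x_{-1}^*,z)$ with $z$ the center of such a cube.

2. For each dyadic $g\in[g_-,g_+]$, let $\eta_g'$ and $\eta_g''$ be the local fits on the cubes of side $g$ from $\mathcal I_3$ and $\mathcal I_4$, set to zero where they do not exist. Compute
$$
\hat\rho_g(F)=\Big[\max\Big\{0,\int(\eta'_g-\lambda)(\eta''_g-\lambda)\,dF\Big\}\Big]^{1/2}.
$$

3. Find the largest $g$ such that the intervals $\hat\rho_{g'}(F)\pm2n^{-\nu}\sigma(g')$, $g_-\le g'\le g$, have a common point. Let $\hat\rho(F)$ be their largest common point.

4. Let $\hat F$ minimize $\hat\rho(F)$ over the retained distributions, and draw $(\hat{\mathbf x},\hat z)$ from $\hat F$.

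Step 3 is Lepski's method in the form of Goldenshluger and Nemirovski (1997).

**Theorem 4.2.** *Let $\mathcal Z_0=\mathcal Z$. There are constants $D$, $\kappa$ and $\nu$, not depending on $s$, such that for each $s\in[s_1,s_2]$ Method 2 satisfies, uniformly over $\mathcal P(s)$,*

$$
\rho(\hat F)=O_P\{r_n(s)\},\qquad \hat\rho(\hat F)-\rho(\hat F)=O_P\{n^{-(1+2\nu)s/(2s+d)}\}.
$$

*In particular, $\mathcal E=O_P\{r_n(s)\}$.*

## 5. Application to Confidence Intervals for the Effective Dose

Following Li et al. (2010), define the conditioning effective dose by

$$
\mathrm x_1(p;\mathbf x_{-1},z)=\{\lambda-\mathbf x_{-1}^T\boldsymbol\beta_{-1}-\gamma(z)\}/\beta_1 .
$$

A *selected interval* consists of conditioning values $\hat{\mathbf x}_{-1}$ and $\hat z\in\mathcal Z_0$ together with an interval $\hat I$, all of which may depend on the data and on randomization. Its coverage is $P\{\mathrm x_1(p;\hat{\mathbf x}_{-1},\hat z)\in\hat I\}$. This is the probability that the reported line segment meets $\Theta_p$.

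**Corollary 5.1.** *Fix $\alpha\in(0,1)$. Among selected intervals with coverage at least $1-\alpha$ throughout $\mathcal P(s)$, the smallest maximal expected length is of order $r_n$.*

Method 2 gives an interval whose length is determined by the data.

**Corollary 5.2.** *In the setting of Theorem 4.2, let*

$$
\hat I=\hat x_1\pm M\alpha^{-1/2}\big\{\hat\rho(\hat F)+n^{-(1+\nu)s_1/(2s_1+d)}\big\}.
$$

*For each $s\in[s_1,s_2]$, the coverage is at least $1-\alpha-o(1)$ uniformly over $\mathcal P(s)$. If also $s/(2s+d)<(1+\nu)s_1/(2s_1+d)$, the length is $O_P\{r_n(s)\}$.*

For example, take $d=1$ and a bounded second derivative. The optimal lengths are as follows.

| Choice of $z$ | Order of the length |
|---|---|
| Prescribed in advance | $n^{-2/5}$ |
| Free, but based on the covariates only | $n^{-2/5}$ |
| Free among $m$ equally spaced values in $[0,1]$ | $n^{-2/5}\{1+\log\min(m,n)\}^{-1/10}$ |
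| Free in $[0,1]$ | $n^{-2/5}(\log n)^{-1/10}$ |

In any dimension, freedom to move $z$ along one fixed line segment already gives $\ell\asymp\log n$, and hence the full gain in rate.

## 6. Discussion

The results concern data that have already been collected over a range of $Z$, and a factor $Z$ that can be set in future use. They give no improvement at the covariate value of a given patient. Coverage is averaged over the selection and is not conditional on $\hat z$.

The gain is logarithmic. We have not optimized the constants or studied the methods numerically, so we make no claim about moderate samples.

Two questions remain open. The first is the largest range of $s$ over which selected intervals can adapt; Corollary 5.2 shows only that this range has positive length. The second concerns ordinary Hölder balls when $s=d/2$ is an integer. Our upper bound holds for them, but our matching lower bound uses the larger Zygmund ball, so the power of $\log\log n$ could be smaller. This case does not arise when $d=1$.

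## Appendix

Write $r=r_n$. From (3.1),

$$
\sum_j\omega_j^2=1,\qquad r^2\omega_j^3=b_j\sigma_j/\sqrt\ell,\qquad \sum_j b_j/U_j=r^2. \tag{A.1}
$$

The ratio $b_j/\sigma_j$ decreases geometrically, from order $\sqrt\ell$ at $j=0$ to order $1/\sqrt\ell$ at $j=J$. Together with $r^2\ge b_j\sigma_j/\sqrt\ell$, this gives

$$
\sum_j\Big(\frac{b_j}{\sigma_j}+\frac{\sigma_j}{b_j}\Big)\le C\sqrt\ell,\qquad b_0^2\le b_J\le Cr,\qquad b_0+\sigma_J\le C\sqrt\ell\,r. \tag{A.2}
$$

The volumes of cubes of sides $h_0$ and $h_J$ differ by factors of at most $2^d\ell$ from the volume of those defining $N_0$. Hence $ce^\ell/\ell\le N\le e^\ell$, and at most $e^{C\ell}$ cubes of side $h_J$ meet $\mathcal Z_0$. We also use the elementary inequality

$$
\sum_{j,j'}2^{-|j-j'|d/2}|a_ja_{j'}|\le C\sum_ja_j^2. \tag{A.3}
$$

**Proof of Lemma 2.1.** Let $f=\psi_Q^T\vartheta=\mathbf x^T\mathbf a+f_0(z)$, where $f_0$ is a polynomial. By (C1), $E(f^2\mid Z\in Q)$ is at least $\|\mathbf a\|^2/M$. It is also at least $\frac12E(f_0^2\mid Z\in Q)-M^2\|\mathbf a\|^2$. Given $Z\in Q$, the variable $(Z-z_Q)/h$ has density at least $M^{-2}$ on the unit cube. Combining these facts gives $E(f^2\mid Z\in Q)\ge c\|\vartheta\|^2$.

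The cube counts and the entries of $G_{Q,l}$ are sums of bounded independent variables with total variance at most $Cnh^d$. By Bernstein's inequality, regularity fails at $Q$ with probability at most $C\exp(-cnh^d)$. There are at most $2n$ cubes and $nh^d\ge n^{d\epsilon_0}$, so the design is regular with probability $1-o(1)$.

Now fix a regular design. By (C3), choose $\vartheta^\circ$, with $\mathbf x$-part $\boldsymbol\beta$, such that $|\psi_Q^T\vartheta^\circ-\eta|\le Lh^s$ for $z\in Q$. Put $\Xi=\sum\psi_Q(\mathbf X_i,Z_i)(Y_i-p_i)$, summed over the observations in the fit. Hoeffding's inequality gives $\|\Xi\|\le y/\sigma$ with probability at least $1-Ce^{-cy^2}$. The score at $\vartheta^\circ$ is $\Xi+O(h^s/\sigma^2)$.

On the unit ball about $\vartheta^\circ$, the negative Hessian $\mathbf H(\vartheta)$ has eigenvalues at least $c/\sigma^2$ and Lipschitz constant at most $C/\sigma^2$. Since $h^s+y\sigma\to0$, concavity gives a unique maximizer $\tilde\vartheta$ within $C(h^s+y\sigma)$ of $\vartheta^\circ$. This proves (2.1). Expanding the score equation gives

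$$
\tilde\vartheta-\vartheta^\circ=\mathbf H(\vartheta^\circ)^{-1}\Xi+O(h^s+y^2\sigma^2).
$$

The remaining claims follow with $\xi_Q=\mathbf H(\vartheta^\circ)^{-1}\Xi$. $\square$

**Proof of Theorem 3.1.** We condition throughout on a regular design, at the cost of the term $o(1)$.

*Step 1: the prior.* Let $\phi$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,1]^d$ and supported in $(-1,2)^d$. For a dyadic cube $Q$ of side $h_j$, put $\phi_Q(z)=\phi\{(z-z_Q)/h_j\}$. Let

$$
\gamma=\gamma_0+\sum_{j=0}^Jf_j,\qquad f_j=\sum_{Q\text{ of side }h_j}\theta_Q\phi_Q,\qquad |\theta_Q|\le A_j=c_0b_j .
$$

The derivatives of $f_j$ of order $m\le\lfloor s\rfloor+1$ are bounded by $Cc_0h_j^{s-m}$. On a cube of side $h$, approximate $f_j$ by its Taylor polynomial of degree $\lfloor s\rfloor$ if $h_j\ge h$, and by zero otherwise. The total error is at most

$$
Cc_0\Big\{\sum_{h_j\ge h}h_j^s(h/h_j)^{\lfloor s\rfloor+1}+\sum_{h_j<h}h_j^s\Big\}\le Cc_0h^s .
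$$

Also $|\gamma-\gamma_0|\le Cc_0b_0$. Thus $\gamma\in\Sigma(s,L)$ for a small fixed $c_0$.

Put $\epsilon=\delta^{1/3}$ and $\tau_j=\epsilon\omega_jr$. Let the $\theta_Q$ be independent, those of level $j$ having the $N(0,\tau_j^2)$ distribution conditioned on $[-A_j,A_j]$.

Let $\mathcal D$ denote the data and the auxiliary randomization, and let $E_{\mathcal D}$ be posterior expectation. The posterior density $\pi$ is smooth and positive on the closed box of coefficients. Given $\mathcal D$, the cubes $Q_j(\hat z)$ are fixed. Write $\theta_j$ and $\phi_j$ for their coefficients and bumps, and write $\partial_j=\partial/\partial\theta_j$. Then

$$
\partial_j\mathcal E=1,\qquad \partial_j\log\pi=S_j-\theta_j/\tau_j^2,\qquad S_j=\sum_i(Y_i-p_i)\phi_j(Z_i),
$$

where $p_i$ is evaluated at the coefficients $\theta$.

*Step 2: the selected scores.* Fix $z\in\mathcal Z_0$. For $j\le j'$, regularity gives

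$$
\sum_i\phi_{Q_j(z)}(Z_i)\phi_{Q_{j'}(z)}(Z_i)\le C\sigma_{j'}^{-2}=C2^{-(j'-j)d/2}/(\sigma_j\sigma_{j'}).
$$

By (A.3), for all real $a_j$,

$$
\sum_i\Big\{\sum_ja_j\phi_{Q_j(z)}(Z_i)\Big\}^2\le C\sum_ja_j^2/\sigma_j^2. \tag{A.4}
$$

Consider the vector with coordinates $\sigma_j\sum_i(Y_i-p_i)\phi_{Q_j(z)}(Z_i)$. Given $\theta$, Hoeffding's inequality and (A.4) show that its projection on any unit vector exceeds $t$ in absolute value with probability at most $2e^{-ct^2}$. As $z$ ranges over $\mathcal Z_0$, there are at most $e^{C\ell}$ such vectors. The unit sphere has a $1/2$-net of size at most $5^{J+1}\le e^{C\ell}$. By a union bound, the largest squared norm of these vectors has expectation at most $C\ell$. Hence, however $\hat z$ is chosen,

$$
E\sum_j\sigma_j^2S_j^2\le C\ell. \tag{A.5}
$$

*Step 3: the selected coefficients stay away from the boundary.* The integral of $\partial_j(\theta_j\pi)$ over the box is nonnegative, because both boundary terms are. Therefore

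$$
E_{\mathcal D}\theta_j^2\le\tau_j^2+\tau_j^2E_{\mathcal D}(\theta_jS_j).
$$

Using $2\tau_j^2\theta_jS_j\le\theta_j^2+\tau_j^4S_j^2$, we get $E\theta_j^2\le2\tau_j^2+\tau_j^4ES_j^2$.

Since $\omega_j\le1$, (A.1) and (A.2) imply

$$
r^2\sum_j\omega_j^4(b_j^{-2}+\sigma_j^{-2})\le C. \tag{A.6}
$$

Put $B=\sum_j\omega_j^2\theta_j^2/A_j^2$. From (A.5), (A.6) and the identity $r^4\omega_j^6/b_j^2=\sigma_j^2/\ell$,

$$
EB\le C\epsilon^2r^2\sum_j\frac{\omega_j^4}{b_j^2}+\frac{C\epsilon^4}{\ell}E\sum_j\sigma_j^2S_j^2\le C\epsilon^2. \tag{A.7}
$$

*Step 4: the posterior cannot concentrate.* Put

$$
\Delta_j=\omega_j^2(1-\theta_j^2/A_j^2),\qquad H_j=\Delta_j'+\Delta_j\partial_j\log\pi,\qquad H=\sum_jH_j,
$$

where a prime denotes differentiation in $\theta_j$. Since $\Delta_j$ vanishes at $\pm A_j$, every Lipschitz function $f$ of the coefficients satisfies

$$
E_{\mathcal D}(\Delta_j\partial_jf)=-E_{\mathcal D}(fH_j). \tag{A.8}
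$$

Integration by parts also gives $E_{\mathcal D}(\Delta_j\Delta_j'\partial_j\log\pi)=-E_{\mathcal D}(\Delta_j'^2+\Delta_j\Delta_j'')$. Apply (A.8) with $f=H_{j'}$, use this identity when $j=j'$, and sum. We obtain

$$
\begin{aligned}
E_{\mathcal D}H^2&=E_{\mathcal D}\Big\{\sum_j\Delta_j'^2-\sum_{j,j'}\Delta_j\Delta_{j'}\partial_j\partial_{j'}\log\pi\Big\}\\
&=E_{\mathcal D}\Big[\sum_j\Delta_j'^2+\sum_j\frac{\Delta_j^2}{\tau_j^2}+\sum_ip_i(1-p_i)\Big\{\sum_j\Delta_j\phi_j(Z_i)\Big\}^2\Big].
\end{aligned}
$$

Now $0\le\Delta_j\le\omega_j^2$ and $|\Delta_j'|\le2\omega_j^2/A_j$. The middle sum is at most $(\epsilon r)^{-2}$. The other two are at most $C/r^2$, by (A.4) and (A.6). Thus $E_{\mathcal D}H^2\le C/(\epsilon r)^2$ for every $\mathcal D$.

Finally, let $f$ be $\mathcal E$ truncated to $[-\delta r,\delta r]$. Almost everywhere, $\sum_j\Delta_j\partial_jf=(1-B)1(|\mathcal E|\le\delta r)$. By (A.7) and (A.8),

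$$
P(|\mathcal E|\le\delta r)\le EB+\delta r\,E|H|\le C\epsilon^2+C\delta/\epsilon\le C\delta^{2/3}.
$$

*Step 5: the variants.* If $\hat z$ does not depend on the responses, use the construction with $\ell=1$. Then $J=0$ and $r\asymp n^{-s/(2s+d)}$. Inequality (A.5) is now a direct variance bound, and the rest of the proof is unchanged.

For ordinary Hölder balls with $s\ne d/2$, keep only the level $j=0$ if $s>d/2$, or $j=J$ if $s<d/2$, both in the prior and in (3.1). This changes $r$ by a bounded factor and leaves Steps 2–4 valid. A single $f_j$ has Hölder norm at most $Cc_0$.

If $s=d/2$ with $d$ odd, keep all levels. A derivative of $f_j$ of order $s-1/2$ changes by at most $Cc_0\min(h_j^{1/2},th_j^{-1/2})$ over a distance $t$. These bounds sum to at most $Cc_0t^{1/2}$, so the perturbation again has Hölder norm at most $Cc_0$. $\square$

**Proof of Theorem 4.1.**

*Step 1: the pilot.* Apply Lemma 2.1 to the $N$ pilot fits, with $y$ a large multiple of $\sqrt\ell$, so that $y\sigma_0\le Cb_0$. Outside an event of probability $\alpha e^{-\ell}+o(1)$, the design is regular and the left side of (2.1) is at most $Cb_0$ for every $a$. Condition on covariates and pilot responses for which this holds.

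Then $|\tilde\beta_{a1}|\ge1/(2M)$, and the $\tilde{\mathbf x}_a$ and $R_i$ are bounded. Put $e_a=\eta(\tilde{\mathbf x}_a,z_a)-\lambda$. Choose the constant $D\ge M$ so that $|e_a|\le Db_0$ and $\|\tilde{\mathbf x}_a\|\le D-1$.

For $i\sim a$, Taylor's theorem gives

$$
\mu_i=ER_i=(\eta-\tilde\eta_a)(\mathbf X_i,Z_i)+O(b_0^2),\qquad |\mu_i|\le Cb_0 .
$$

By regularity, $|w_{ij}|\le C\sigma_j^2$ and $\sum_{i\sim a}|w_{ij}|\le C$. These weights reproduce the value at $(\tilde{\mathbf x}_a,z_a)$ of every function in the span of $\psi_Q$, including $\tilde\eta_a$. Hence (C3) and $b_0^2\le b_J$ give

$$
\Big|\sum_{i\sim a}w_{ij}\mu_i-e_a\Big|\le Cb_j .
$$

Define

$$
\theta_{aj}=\sum_{i\sim a}(w_{ij}-w_{i,j-1})\mu_i,\qquad t_a=\sum_j\theta_{aj}=\sum_{i\sim a}w_{iJ}\mu_i .
$$

These quantities do not depend on $u=(u_0,\ldots,u_J)^T$, and

$$
|\theta_{aj}|\le Cb_j,\qquad |t_a|\le Cb_0,\qquad |t_a-e_a|\le Cr. \tag{A.9}
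$$

*Step 2: the tilt has small variance.* Put

$$
\Omega=\sum_ae^{u^T\theta_a},\qquad \pi_a=e^{u^T\theta_a}/\Omega,\qquad m=\sum_a\pi_at_a,\qquad V(u)=\sum_a\pi_a(t_a-m)^2 .
$$

When $a$ is drawn from $\pi$, the covariance of $\theta_{aj}$ and $\theta_{aj'}$ is the derivative of $\sum_a\pi_a\theta_{aj'}$ with respect to $u_j$. That sum is bounded by $Cb_{j'}$. Integrating over $u_j$ shows that the expected covariance is at most $Cb_{j'}/(\kappa U_j)$ in absolute value. Using this for $j\le j'$, and then (A.1),

$$
EV(u)\le\frac C\kappa\sum_j\sum_{j'\ge j}\frac{b_{j'}}{U_j}\le\frac C\kappa\sum_j\frac{b_j}{U_j}=\frac{Cr^2}{\kappa}. \tag{A.10}
$$

*Step 3: the weights imitate the tilt.* Condition also on $u$. For $j\le j'$, the bounds on $w_{ij}$ give

$$
\sum_{i\sim a}|w_{ij}-w_{i,j-1}|\,|w_{ij'}-w_{i,j'-1}|\le C\sigma_j^2=C2^{-(j'-j)d/2}\sigma_j\sigma_{j'} .
$$

By (A.2), (A.3) and (A.9), with constants that do not depend on $\kappa$,

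$$
\sum_{i\sim a}v_i^2\le C\kappa^2\ell,\qquad \max_i|v_i|\le C\sqrt\ell\,\sigma_J=o(1),\qquad |u^T\theta_a|\le C\kappa\ell. \tag{A.11}
$$

In particular $|v_iR_i|\le1/2$, so the run does not fail.

We have $EW_a=\prod_{i\sim a}(1+v_i\mu_i)$ and $\sum_{i\sim a}v_i\mu_i=u^T\theta_a$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,

$$
(1-C\ell b_0^2)\,\pi_a\le EW_a/\Omega\le\pi_a. \tag{A.12}
$$

Similarly, $EW_a^2\le\exp(2u^T\theta_a+C\sum_{i\sim a}v_i^2)\le e^{C\kappa\ell}$, while $\Omega\ge Ne^{-C\kappa\ell}$. Recall that $N\ge ce^\ell/\ell$. For a sufficiently small fixed $\kappa$, it follows that

$$
EW_a^2/\Omega^2\le e^{C\kappa\ell}/N^2,\qquad \sum_aEW_a^2/\Omega^2\le Ce^{-\ell/2}. \tag{A.13}
$$

The pairs $(W_a,T_a)$ are independent. By Chebyshev's inequality, the event $\mathcal H=\{\sum_aW_a\ge\Omega/2\}$ satisfies $P(\mathcal H^c)\le Ce^{-\ell/2}$.

*Step 4: the tilted mean is estimated accurately.* By independence,

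$$
E(W_aT_a)=EW_a\sum_{i\sim a}\frac{w_{iJ}\mu_i}{1+v_i\mu_i}=EW_a\{t_a+O(b_0^2)\}.
$$

Put $\Gamma=\Omega^{-1}\sum_aW_a(T_a-m)$. Since $\sum_a\pi_a(t_a-m)=0$, (A.12) gives $|E\Gamma|\le C(b_0^2+\ell b_0^3)\le Cr$.

To bound the variance, change measure by the density $W_a^2/EW_a^2$. The $R_i$ remain independent, and $R_i/(1+v_iR_i)$ is bounded, with new mean

$$
\frac{E\{R_i(1+v_iR_i)\}}{E(1+v_iR_i)^2}=O(b_0+|v_i|).
$$

Also $\sum_{i\sim a}w_{iJ}^2\le C\sigma_J^2$. Under the new measure, $T_a$ therefore has variance $O(\sigma_J^2)$. By the Cauchy–Schwarz inequality and (A.11), its mean is $O(b_0+\sigma_J\sqrt\ell)$. Then (A.2) gives $E\{W_a^2(T_a-m)^2\}\le C\ell^2r^2EW_a^2$. With (A.13),

$$
E\Gamma^2\le Cr^2+C\ell^2e^{-\ell/2}r^2\le Cr^2. \tag{A.14}
$$

*Step 5: conclusion.* We have

$$
\eta(\hat{\mathbf x}_a,z_a)-\lambda=e_a-\hat m\beta_1/\tilde\beta_{a1}=e_a-\hat m+O(b_0^2).
$$

Let $\rho^2=\sum_a\hat\pi_a\{\eta(\hat{\mathbf x}_a,z_a)-\lambda\}^2$. In all cases, $\rho^2\le Cb_0^2\le C\ell r^2$.

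Since $|e_a|\le Db_0$, truncation gives $|e_a-\hat m|\le|e_a-\bar T|$. On $\mathcal H$ we have $\hat\pi_a\le2W_a/\Omega$ and $|\bar T-m|\le2|\Gamma|$. By (A.9), on $\mathcal H$,

$$
\rho^2\le C\Big\{r^2+\Omega^{-1}\sum_aW_a(t_a-m)^2+\Gamma^2\Big\}.
$$

It follows from (A.12) and (A.14) that

$$
E(\rho^2\mid u)\le C\{r^2+V(u)\}+C\ell e^{-\ell/2}r^2 .
$$

Averaging over $u$ and using (A.10), we obtain

$$
E\mathcal E^2=E\rho^2\le Cr^2/\kappa. \tag{A.15}
$$

Removing the conditioning of Step 1 gives $P(|\mathcal E|>Kr)\le\alpha/e+o(1)+C/(\kappa K^2)$. This is at most $\alpha$ for large $K$. $\square$

**Proof of Theorem 4.2.**

*Step 1: a good distribution is retained.* Let $t$ be the largest grid value not exceeding $s$. On cubes of side $h$, polynomials of degree $\lfloor s_2\rfloor$ approximate $\gamma$ to within $Lh^t$. This is the only smoothness property used in the proof of Theorem 4.1, and the constants in that proof can be taken uniformly over $t\in[s_1,s_2]$.

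Since $s-t\le1/\log n$, replacing $s$ by $t$ changes $\ell$, the two extreme bandwidths, and the summand in (3.1) at each bandwidth by bounded factors. Hence $r_n(t)\asymp r_n(s)$. Here $\ell\asymp\log n$, so the pilot event and $\mathcal H$ have probability $1-o(1)$. By (A.15), the distribution $F_t$ from this run satisfies $\rho(F_t)=O_P\{r_n(s)\}$. On the pilot event it is supported on $\|\mathbf x\|\le D$.

A dyadic cube $Q$ of side $g_+$ contains $Ng_+^d$ of the points $z_a$. On the pilot event, Minkowski's inequality and (A.13) give

$$
E\Big\{1_{\mathcal H}\sum_QF_t(Q)^2\Big\}\le4e^{C\kappa\ell}g_+^d\le4q^3,
$$

provided $\kappa$ is small. By Markov's inequality, $F_t$ is retained with probability $1-o(1)$.

*Step 2: all risks are estimated accurately.* Condition on a regular design and on the retained distributions. Apply Lemma 2.1 with $y=\log n$ to all fits from $\mathcal I_3$ and $\mathcal I_4$. Its conclusions hold simultaneously with probability $1-o(1)$.

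Fix $F$ and $g$. Write $\sigma=\sigma(g)$, $\rho=\rho(F)$ and $e=\eta-\lambda$, and use the inner product of $L^2(F)$. On the support of $F$,

$$
\eta_g'-\lambda=e+\xi'+\zeta',\qquad |\xi'|\le C\sigma\log n,\qquad |\zeta'|\le B_g=C(g^s+\sigma^2\log^2n),
$$

where $\xi'=\psi_Q^T\xi_Q$ on each cube $Q$ of side $g$. The same holds for $\eta_g''$, with a pair $(\xi'',\zeta'')$ independent of $(\xi',\zeta')$.

The $\xi_Q$ are independent and centered, and $F(Q)\le q$. For any fixed $f$, therefore,

$$
E\langle f,\xi'\rangle^2\le C\sigma^2\sum_Q\Big(\int_Q|f|\,dF\Big)^2\le C\sigma^2q\|f\|^2 .
$$

Thus $|\langle f,\xi'\rangle|\le\sigma q^{1/4}\|f\|$, except with probability $Cq^{1/2}$. Apply this, conditionally on the responses in $\mathcal I_4$, to $f=e+\zeta''$ and $f=\xi''$. Apply its counterpart for $\xi''$ to $f=e+\zeta'$. There are $O(\log^2n)$ pairs $(F,g)$, so with probability $1-o(1)$ all of them satisfy

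$$
|\hat\rho_g^2-\rho^2|\le2\rho B_g+B_g^2+2\sigma q^{1/4}(\rho+B_g)+C\sigma^2q^{1/4}\log n\le C(\rho\varepsilon_g+\varepsilon_g^2),
$$

where $\varepsilon_g=B_g+\sigma q^{1/8}\log n$. Treating the cases $\rho\ge\varepsilon_g$ and $\rho<\varepsilon_g$ separately gives $|\hat\rho_g-\rho|\le C\varepsilon_g$.

Choose $\nu>0$ so small that

$$
\{\sigma(g_-)+q^{1/8}\}\log^2n=o(n^{-\nu})\qquad\text{and}\qquad\frac{1+2\nu}{2s_1+d}<\frac1{s_1+d}.
$$

Then $|\hat\rho_g-\rho|\le C_1g^s+n^{-\nu}\sigma(g)$ for a constant $C_1$.

Let $g^\circ$ be the largest dyadic $g$ with $C_1g^s\le n^{-\nu}\sigma(g)$. It is of order $n^{-(1+2\nu)/(2s+d)}$, so it lies in $[g_-,g_+]$. Every interval in Step 3 of Method 2 with $g'\le g^\circ$ contains $\rho(F)$. Hence $\hat\rho(F)$ lies in the interval for $g^\circ$, and

$$
\max_F|\hat\rho(F)-\rho(F)|\le4n^{-\nu}\sigma(g^\circ)\le Cn^{-(1+2\nu)s/(2s+d)}=o\{r_n(s)\}.
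$$

Since $\hat F$ minimizes $\hat\rho$, we have $\rho(\hat F)\le\rho(F_t)+o\{r_n(s)\}$ with probability $1-o(1)$. The claim about $\mathcal E$ follows from Markov's inequality applied to the final draw. $\square$

**Proof of Corollaries 5.1 and 5.2.** Note that $\mathcal E=\beta_1\{\hat x_1-\mathrm x_1(p;\hat{\mathbf x}_{-1},\hat z)\}$. By Theorem 4.1 and (C2), the interval $\hat x_1\pm MKr_n$ has coverage at least $1-\alpha$.

Conversely, take any selected interval with this coverage, and use its midpoint as $\hat x_1$ whenever the interval is bounded. If it covers and has length at most $2\delta r_n/M$, then $|\mathcal E|\le\delta r_n$. Under the prior of Theorem 3.1, its length therefore exceeds $2\delta r_n/M$ with probability at least $1-\alpha-C\delta^{2/3}-o(1)$. A small fixed $\delta$ proves Corollary 5.1.

For Corollary 5.2, Markov's inequality gives $P\{|\mathcal E|>\alpha^{-1/2}\rho(\hat F)\}\le\alpha$. By Theorem 4.2,

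$$
\rho(\hat F)\le\hat\rho(\hat F)+n^{-(1+\nu)s_1/(2s_1+d)}
$$

with probability $1-o(1)$, which proves the coverage statement. The same theorem gives $\hat\rho(\hat F)=O_P\{r_n(s)\}$. The added term is $o\{r_n(s)\}$ in the stated range of $s$. $\square$
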